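# Regression model selection using $p$-values when the competing models are arbitrary cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression with unknown variance we study the rule that selects the model whose likelihood ratio test against the empty model has the smallest exact $p$-value. Models may be arbitrary closed cones. Suppose that the true model is linear and that its competitors leave its coefficients free. We prove a finite-sample bound on the probability of preferring a competitor which does not depend on the competitor's complexity. For a fixed true dimension and signal-to-noise ratio, the worst case is asymptotically $c/\sqrt{n\log n}$ with an explicit $c$, and one superfluous regressor attains it. For nested lists of any length whose largest member explains at most a fraction $\tau$ of pure noise, $n^{-1}\log n\ll\tau\ll1$, the worst case is asymptotically $c\sqrt\tau$. Overfitting vanishes uniformly over nested lists if and only if $\tau\to0$. For a nonlinear true model the rule can fail. We prove its consistency under entropy conditions. We also show that a local version finds a fixed number of terms from an arbitrary dictionary, provided that shorter sums are separated from the truth and that sums of twice the true length cannot fit noise.

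## 1 Introduction

We consider the choice of a model for the mean in the regression
$$Y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $\mu\in\mathbf R^n$ and $\sigma>0$ are unknown. Covariates enter only through the candidate sets of means. They are deterministic, or independent of $\varepsilon$ and conditioned upon.

Pokarowski, Mielniczuk and Teisseyre (2012) studied the minimal $p$-value criterion mPVC, introduced earlier by the first two of these authors. Each candidate is tested against the empty model, and the most significant one is selected. They proved that for linear models built from $o(\log n)$ regressors the rule is consistent even when no penalty is attached to the $p$-values.

This suggests that significance alone may be a general principle of parsimony. The question matters most outside linear models. For trees, networks, shape constraints or searches through a large dictionary, there may be no meaningful number of parameters to penalize, whereas the exact $p$-value is still well defined. It is not clear, however, that a $p$-value charges enough for the flexibility of such a model.

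General results on penalized criteria tie the penalty to the structure of the candidates. They use dimensions and summable weights (Baraud, Giraud and Huet, 2009; Zhang, Liu and Yang, 2026), local entropy (Gassiat and van Handel, 2013), learning coefficients (Drton and Plummer, 2017) or local expansions (Mendes, 2026). Davies and Dümbgen (2022) select linear models by comparing exact $p$-values with a cut-off.

Approximations of $p$-values also need structure. Hotelling (1939) identified the $p$-value of a nonlinear regression with the volume of a tube on the sphere, and evaluated it for narrow tubes around smooth curves. Woodroofe (1978) found the far tail of the likelihood ratio in exponential families. Bayer and Seljak (2020) related the multiplicity factor of a $p$-value to the Bayesian Occam factor through a Laplace approximation. We know of no guarantee for mPVC against competitors of unrestricted form.

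Our main contribution is such a guarantee, with sharp constants. Let the true model $V$ be linear. Call a closed cone $L\ne V$ an extension of $V$ if $L+V=L$. The sum of $V$ and any scale-invariant class of functions, after closure, is of this type.

* Theorem 1 shows that, given the $F$-statistic of $V$, an extension is preferred to $V$ with probability at most a constant times $F^{-1/2}$. This holds in finite samples, with no further assumption on the extension. The theorem also bounds the probability for a whole nested list, independently of its length.
* Theorem 2 gives the exact asymptotic worst cases for a fixed dimension of $V$ and a fixed signal-to-noise ratio. No extension is more dangerous than one superfluous regressor. Neither is the entire list "$V$ plus the best $m$ terms of a dictionary", $m=1,2,\dots$, continued up to saturation. For general nested lists, the worst case is governed by the fraction of noise that the largest model explains.

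For nonlinear true models we give a counterexample to consistency and two positive results. Theorem 3 concerns a local version of the criterion, which applies to every dictionary. Theorem 4 shows that under entropy conditions the $p$-value generates a BIC penalty with the appropriate metric dimension. In two examples this is the leading term of the corrections to BIC proposed by Chen and Chen (2008) and by Zhang and Siegmund (2007).

The geometric input is Lemma 3: the exact $p$-value of a cone is a concave function of the nominal $p$-value. This is an elementary case of volume comparison for tubes (Heintze and Karcher, 1978). Its Gaussian counterpart is familiar from the theory of suprema (Tsirel'son, 1975; Chernozhukov, Chetverikov and Kato, 2015). The new step is Lemma 4, which turns it into a universal bound on the density of the improvement in fit over the region where overfitting occurs.

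Section 2 defines the criteria and Section 3 states the results. Section 4 contains the proofs and Section 5 gives examples. The auxiliary lemmas are proved in the Appendix.

## 2 Selection criteria based on $p$-values for conic models

A *model* is a nonempty closed set $L\subset\mathbf R^n$, $L\neq\{0\}$, such that $tL\subset L$ for all $t\ge0$. It need not be convex. Models may depend on $n$. Put
$$RSS(L)=\min_{\nu\in L}\|Y-\nu\|^2,\qquad Z_L=RSS(L)/\|Y\|^2,\qquad R_L=1-Z_L .$$
Thus $R_L$ is the coefficient of determination, and $-n\log Z_L$ is the likelihood ratio statistic for testing $\mu=0$ against $\mu\in L$. Let $P_0$ denote the law of $Y$ for $\mu=0$. The exact $p$-value of $L$ is
$$p_L=G_L(Z_L),\qquad G_L(z)=P_0(Z_L\le z).$$
The function $G_L$ does not depend on $\sigma$. For a subspace of dimension $q<n$ it is the distribution function of $Beta(\frac{n-q}2,\frac q2)$, which we denote by $G_q$. If $L\subset L'$, then $Z_{L'}\le Z_L$ and $G_L\le G_{L'}$.

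**Minimal $p$-value criterion (mPVC).** For a finite list $\mathcal M$ of models,
$$\hat L=\operatorname{argmin}_{L\in\mathcal M}\,p_L .$$
A tie between nested models is resolved in favour of the smaller one. For linear models this is the criterion of Pokarowski et al. (2012) with their scaling sequence $a_n$ equal to zero.

Let $V$ be a subspace of dimension $d\geq1$ and put $N=n-d$. An *extension* of $V$ is a model $L\ne V$ with $L+V=L$. Its coefficient of partial determination is
$$R_{VL}=1-W_L,\qquad W_L=RSS(L)/RSS(V).$$
We use the following terms.

* Every extension has *rank* 1. It also has rank $m$, where $2\le m<N$, if it is the closure of a union of $(d+m)$-dimensional subspaces containing $V$.
* A *graded list* is a family of extensions $L_m$, indexed by a subset of $\{1,\dots,N-1\}$, in which $L_m$ has rank $m$.
* A *chain* is a finite family of extensions ordered by inclusion.
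* A sequence of models is *small* if $R_L\to0$ in $P_0$-probability. For subspaces this means that the dimension is $o(n)$.

For the second criterion let $\mathcal A\subset\mathbf R^n\setminus\{0\}$ be any nonempty set, called a dictionary. Let $K_m$ be the closure of the set of linear combinations of at most $m$ of its elements. For a finite nonempty $S\subset\mathcal A$, let $V_S$ be the span of $S$ and let $L(S,m)$ be the closure of $V_S+K_m$.

**Local minimal $p$-value criterion.**
$$\hat k=\min\{|S|:\ p_{V_S}\le p_{L(S,m)}\text{ for all }m\ge1\}.$$
Each $p$-value here is computed with $S$ treated as fixed. The minimum exists, because a basis of the span of $\mathcal A$ satisfies the condition. For uncountable dictionaries, error probabilities may be read as outer probabilities. The rule resembles the choice of the sparsest model that a test does not reject (see Tsao, 2021), but it uses neither a significance level nor an upper bound on the order.

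## 3 Results

### 3.1 Linear true model

We say that $L$ *beats* $V$ if $p_L<p_V$. Define
$$\rho=\frac{R_V}{1-R_V},\qquad \kappa=\frac{2\rho}{\max(d,2)},\qquad \Phi=\frac{(N-2)\kappa}{2}.$$
For $d\ge2$, $\Phi$ is the usual $F$-statistic of $V$ multiplied by $(N-2)/N$.

**Theorem 1.** *Let $\mu\in V$ and $N\ge3$.*

*(i) For every extension $L$ of $V$,*
$$P(L\text{ beats }V\mid R_V)\le 3/\sqrt\Phi .$$

*(ii) For every extension $L$ of rank $m\ge2$,*
$$P(L\text{ beats }V\mid R_V)\le\frac{4}{(N-m)\kappa}\Big(1+\frac\kappa2\Big)^{1-m/2}.$$

*(iii) For every chain with largest member $L_*$ and every $\tau\in(0,1/2]$,*
$$P(\text{some member beats }V\mid R_V)\le P_0(R_{VL_*}>\tau)+6\sqrt{\tau/\kappa}.$$

Neither $d$ nor the size of the signal is restricted in Theorem 1. For the exact asymptotics we assume

**(A0)** $\ \|\mu\|^2/(n\sigma^2)\to\lambda\in(0,\infty)$;

**(A1)** $\ \mu\in V$, where $V$ is a subspace of fixed dimension $d\ge1$.

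With $\mathrm B$ denoting the beta function, put
$$c=\frac{2}{\sqrt\lambda\,\mathrm B(1/2,d/2)} .\tag{2}$$
For a family $\mathcal L$ of extensions, let $Q(\mathcal L)$ be the probability that some member of $\mathcal L$ beats $V$. For $\tau\in(0,1)$ let
$$Q_n(\tau)=\sup\{Q(\mathcal L):\ \mathcal L\text{ is a chain with }P_0(R_{VL_*}>\tau)\le1/n\},$$
where the supremum of the empty set is zero.

**Theorem 2.** *Assume (A0) and (A1).*

*(i) The supremum of $Q$ over single extensions and its supremum over graded lists are both equal to*
$$\frac{c+o(1)}{\sqrt{n\log n}} .$$
*This value is attained by any subspace of dimension $d+1$ containing $V$.*

*(ii) If $\tau_n\to0$ and $n\tau_n/\log n\to\infty$, then $Q_n(\tau_n)=(c+o(1))\sqrt{\tau_n}$.*

*(iii) For any sequence $\tau_n\in(0,1)$, we have $Q_n(\tau_n)\to0$ if and only if $\tau_n\to0$.*

The necessity in (iii) concerns the worst chain. By (i), a chain that is also graded needs no restriction.

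Call a model $L$ *wrong* if $\operatorname{dist}^2(\mu,L)\ge\delta n\sigma^2$, where $\delta>0$ is fixed.

**Corollary 1.** *Assume (A0) and (A1). Let $\mathcal M$ consist of $V$, of wrong models whose union is small, and of extensions of $V$. Then $P(\hat L=V)\to1$ in each of the following cases:*

*(a) the extensions form a bounded number of chains whose largest members are small;*

*(b) the extensions form $o(\sqrt{n\log n})$ graded lists.*

A single extension is a graded list. Hence (b) allows all subsets of $o(\log n)$ superfluous covariates, which is the range treated by Pokarowski et al. (2012) for $a_n=0$, and each subset may now enter through an arbitrary nonlinear class. Unlike those authors, we do not cover the empty true model.

**Remark 1.** The upper bounds in Theorems 1 and 2 remain valid if the $p$-values of the extensions are replaced by larger numbers, for instance by Bonferroni bounds. This is useful because exact $p$-values of nonlinear models may be hard to compute. Theorem 1 holds, with the same proof, for all spherically symmetric errors having a density.

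### 3.2 Nonlinear true model

Section 5.3 shows that mPVC applied to $K_1\subset K_2\subset\cdots$ can be inconsistent. The overfitting probability of the local criterion, in contrast, is controlled for every dictionary.

**Theorem 3.** *Assume (A0). Let $\mu$ be a combination of $k$ linearly independent elements of $\mathcal A$, where $k\geq1$ is fixed.*

*(i) Uniformly over dictionaries, $P(\hat k>k)\le(c+o(1))/\sqrt{n\log n}$, where $c$ is given by (2) with $d=k$.*

*(ii) If in addition $K_{2k-1}$ is small and, when $k\ge2$, $K_{k-1}$ is wrong, then $P(\hat k=k)\to1$.*

No smoothness, compactness, incoherence or uniqueness of the representation is required.

We return to mPVC itself. Let $\mathcal N(L,e)$ be the largest size of an $e$-separated set of unit vectors in $L$. Consider the following conditions, in which $C$, $\Delta_L$ and $\ell_L$ do not depend on $n$.

**(B1)** $\ \mathcal N(L,1/n)\le n^{C}$.

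**(B2)** $\ \mathcal N(L,e_n)=n^{(\Delta_L-1)/2+o(1)}$ whenever $e_n=n^{-1/2+o(1)}$.

**(B3)** Whenever $e_n=n^{-1/2+o(1)}$, the unit vectors of $L$ within distance $e_n$ of $\mu/\|\mu\|$ can be covered by at most $n^{\ell_L/2+o(1)}$ balls of radius $n^{-1/2}$.

For a subspace of fixed dimension, $\Delta_L$ is that dimension and one can take $\ell_L=0$.

**Theorem 4.** *(i) Under (B1) and (B2), uniformly for $z$ in compact subsets of $(0,1)$,*
$$2\log G_L(z)=n\log z+(\Delta_L-2)\log n+o(\log n).$$

*(ii) Assume (A0). Let $\mathcal M$ have a fixed number of members, all satisfying (B1) and (B2), and let $\mu\in K\in\mathcal M$. Suppose that every other member $L$ either is wrong, or contains $\mu$ and satisfies (B3) with $\ell_L<\Delta_L-\Delta_K$. Then $P(\hat L=K)\to1$.*

Part (i) is proved by standard covering arguments. It parallels the tail bounds of Talagrand (1994) and the metric description of coding regret by Mourtada (2023).

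## 4 Proofs

We begin with the auxiliary lemmas. The first is Lemma 1 of Pokarowski et al. (2012).

**Lemma 1.** *Let $\alpha,\beta>0$, $x\in(0,1)$ and $x>(\alpha-1)/(\alpha+\beta)$. The probability that a $Beta(\alpha,\beta)$ variable exceeds $x$ lies between*
$$h=\frac{(1-x)^\beta x^{\alpha-1}}{\beta\,\mathrm B(\alpha,\beta)}\qquad\text{and}\qquad h\Big(1+\frac{(\alpha-1)(1-x)}{1-\alpha+(\alpha+\beta)x}\Big).$$

It follows that for $q=o(n)$, uniformly for $z$ in compact subsets of $(0,1)$,
$$G_q(z)=(1+o(1))\frac{z^{(n-q)/2}(1-z)^{q/2-1}}{\frac{n-q}2\,\mathrm B(\frac q2,\frac{n-q}2)}.\tag{3}$$

The next lemma separates the fit of $V$ from the improvement brought by an extension. This invariance also underlies exact tests against conic alternatives (Sen and Meyer, 2017).

**Lemma 2.** *Let $\mu\in V$ and let $L$ extend $V$. Then $Z_L=Z_VW_L$ and $W_L=\operatorname{dist}^2(\Theta,L\cap V^\perp)$. Here $\Theta$ is uniform on the unit sphere of $V^\perp$, is independent of $Z_V$, and is the same for all $L$.*

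In particular, the joint law of the variables $W_L$ is the same for all $\mu\in V$, including $\mu=0$. Put
$$\varphi_m(w)=w^{(N-m)/2-1}(1-w)^{m/2-1}.$$

**Lemma 3.** *If $\mu\in V$ and $L$ has rank $m$, then the restriction of the law of $W_L$ to $(0,1)$ has a density $f$ such that $f/\varphi_m$ is nonincreasing.*

We now condition on $Z_V=b\in(0,1)$, so that $\rho=(1-b)/b$. By Lemma 2, $L$ beats $V$ if and only if $G_L(bW_L)<G_d(b)$. The function $G_L$ is nondecreasing and right-continuous, and $G_L(b)\ge G_d(b)$. Hence there is a number $w_L\in[0,1]$, depending on $b$, such that
$$L\text{ beats }V\iff W_L<w_L .\tag{4}$$
For $v\in(0,1)$ and $x\in(0,1]$ define
$$g(v)=\frac{G_d(b(1+\rho v))}{(1+\rho v)^{N/2}G_d(b)},\qquad J_m(x)=\rho\int_0^1\Big(1+\frac{\rho v}{x}\Big)^{m/2-1}g(v)\,dv .$$
These functions do not depend on $L$, and $J_1$ is increasing.

**Lemma 4.** *Let $\mu\in V$, $0<w<w_L$ and $x=1-w$. For every extension $L$,*
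$$f(w)\le\frac1{wJ_1(x)},\tag{5}$$
$$P(W_L\le w)\le\frac1{J_1(x)}\min\Big\{\frac2{N-1},\ \sqrt x\,\mathrm B\Big(\frac{N-1}2,\frac12\Big)\Big\}.\tag{6}$$
*If $L$ has rank $m\ge2$, then*
$$P(W_L\le w)\le\frac{2}{(N-m)J_m(1)}.\tag{7}$$

The last lemma excludes underfitting.

**Lemma 5.** *Assume (A0). Let $K\subset K'$ be small models with $\mu\in K$. Then $Z_K\to1/(1+\lambda)$ in probability. If $K''$ is small and wrong, then with probability tending to one we have $p_L<p_{L''}$ simultaneously for all models $L,L''$ with $K\subset L\subset K'$ and $L''\subset K''$.*

### 4.1 Proof of Theorem 1

We first bound $J_m$ from below. Put $d'=\max(d,2)$. Rescaling the variable in the beta integral gives
$$g(v)=\frac{\int_0^bt^{N/2-1}(1-t-t\rho v)^{d/2-1}dt}{\int_0^bt^{N/2-1}(1-t)^{d/2-1}dt}.$$
For $t\le b$ we have $t\rho\le1-t$, so $(1-t-t\rho v)/(1-t)\in[1-v,1]$. Hence $g(v)\ge(1-v)^{d'/2-1}$. If $T\sim Beta(1,d'/2)$, this yields
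$$J_m(x)\ge\kappa\,E(1+\rho T/x)^{m/2-1}.$$
Since $\rho\,ET\le\kappa$, Jensen's inequality gives $J_1(x)\ge\kappa(1+\kappa/x)^{-1/2}$. Thus
$$\frac1{J_1(x)}\le\frac1\kappa+\frac1{\sqrt{\kappa x}}.\tag{8}$$
Moreover $P(T\ge1/d')=(1-1/d')^{d'/2}\ge1/2$, so
$$J_m(1)\ge\frac\kappa2\Big(1+\frac\kappa2\Big)^{m/2-1},\qquad m\ge2.\tag{9}$$

**(i)** If $w_L=0$ there is nothing to prove. Log-convexity of the gamma function gives $\mathrm B(\frac{N-1}2,\frac12)\le\sqrt{2\pi/(N-2)}$. Insert (8) in (6), using the first term of the minimum with $1/\kappa$ and the second with $1/\sqrt{\kappa x}$. Letting $w\uparrow w_L$, we obtain
$$P(W_L<w_L)\le1/\Phi+\sqrt{\pi/\Phi}.$$
This is at most $3/\sqrt\Phi$ when $\Phi\ge1$. For $\Phi<1$ the assertion is trivial.

**(ii)** Combine (7) with (9) and let $w\uparrow w_L$.

**(iii)** Write the chain as $L_1\subset\dots\subset L_s=L_*$. Put $X_j=R_{VL_j}$ and $x_j=1-w_{L_j}$. Then $X_1\le\dots\le X_s$, and $L_j$ beats $V$ if and only if $X_j>x_j$.

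If $x_i\le x_j$ for some $i>j$, then $L_i$ beats $V$ whenever $L_j$ does, and $L_j$ may be deleted. So we may assume that $x_1<\dots<x_s$. Put $x_{s+1}=1$.

Suppose that some member beats $V$ and that $X_s\le\tau$. Let $j$ be the largest index with $X_j>x_j$. If $j<s$, then $X_j\le X_{j+1}\le x_{j+1}$. In all cases
$$X_j\in I_j:=(x_j,x_{j+1}]\cap(0,\tau].$$
By (5), the density of $X_j$ on $I_j$ is at most $1/((1-x)J_1(x))$. This bound is the same for every $j$, and the intervals $I_j$ are disjoint. Therefore
$$P(\text{some member beats }V\mid Z_V=b)\le P_0(X_s>\tau)+\int_0^\tau\frac{dx}{(1-x)J_1(x)}.\tag{10}$$
By (8), for $\tau\le1/2$ the integral is at most $2\tau/\kappa+4\sqrt{\tau/\kappa}$. This proves the assertion when $\tau\le\kappa$. Otherwise it is trivial. ∎

### 4.2 Proof of Theorem 2

Put $b_n=(1+\|\mu\|^2/(n\sigma^2))^{-1}$. Normal and chi-square tail bounds give $P(|Z_V-b_n|>n^{-1/4})=o(1/n)$. We may therefore restrict attention to $|b-b_n|\le n^{-1/4}$. All the estimates below are uniform in such $b$, and $\rho\to\lambda$ on this range.

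We need three consequences of Lemma 1. First, by (3), $g(v)\to(1-v)^{d/2-1}$ for each $v\in(0,1)$. Let $\tau_n\to0$. For $x\le\tau_n$,
$$J_1(x)/\sqrt x\ge\rho\int_0^1(\tau_n+\rho v)^{-1/2}g(v)\,dv .$$
By Fatou's lemma, the lower limit of the right-hand side is at least $\sqrt\lambda\,\mathrm B(1/2,d/2)$. Hence
$$J_1(x)\ge(2/c-o(1))\sqrt x\qquad\text{uniformly in }0<x\le\tau_n.\tag{11}$$
Second, if $w\to1$, then (3) gives
$$\frac{G_{d+1}(bw)}{G_d(b)}=(1+o(1))\,\Omega_nw^{(N-1)/2},\qquad\Omega_n=\frac1c\sqrt{\frac{2n}\pi}.\tag{12}$$
Third, for one added regressor we have $W\sim Beta(\frac{N-1}2,\frac12)$. The variable $\xi=-\frac{N-1}2\log W$ then satisfies
$$P(\xi>y)=(1+o(1))\frac{e^{-y}}{\sqrt{\pi y}}\qquad\text{if }y\to\infty,\ y=o(n).\tag{13}$$
In what follows $\eta\in(0,1)$ is fixed, and we let $\eta\to0$ at the end.

**Upper bound in (i).** Every extension $L$ contains the sum of $V$ and a half-line in $V^\perp$. By symmetry, $G_L\ge G_{d+1}/2$. Put $x_0=(1-\eta)(\log n)/n$. At $w=1-x_0$ the ratio (12) is of order $n^{\eta/2}$. Thus for large $n$ we have $w_L\le1-x_0$ for all $L$. Now (6) and (11) give
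$$P(W_L<w_L)\le\frac{2}{(N-1)J_1(x_0)}\le\frac{c+o(1)}{\sqrt{(1-\eta)\,n\log n}} .$$
For a graded list, apply this bound to $L_1$ and Theorem 1(ii) to the other members. Since $1/(N-m)\le(m+1)/N$, the other members contribute at most
$$\frac4{N\kappa}\sum_{m\ge2}(m+1)(1+\kappa/2)^{1-m/2}=O(1/n).$$

**Lower bound in (i).** For $j\geq1$ put $t_j=\log(j(1+\eta)\Omega_n)$. By (12), for large $n$ a subspace of dimension $d+1$ containing $V$ beats $V$ whenever $\xi>t_1$. As $t_1\sim\frac12\log n$, (13) shows that this event has probability $(c+o(1))/((1+\eta)\sqrt{n\log n})$.

**Upper bound in (ii).** By (11), the integral in (10) is at most $(c+o(1))\sqrt{\tau_n}$. The remaining terms are $O(1/n)=o(\sqrt{\tau_n})$.

**Lower bound in (ii).** Put
$$y_n=-\tfrac{N-1}2\log(1-\tau_n),\qquad M=\lfloor e^{y_n}/n\rfloor .$$
Then $\log M\sim y_n\sim n\tau_n/2$. For unit vectors $u_1,\dots,u_M\in V^\perp$ consider the chain
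$$L_j=\bigcup_{i\le j}(V+\mathbf Ru_i),\qquad j=1,\dots,M .$$
By (13) and the union bound, $P_0(R_{VL_M}>\tau_n)\le1/n$ for large $n$, whatever the vectors $u_i$ are. So the chain is admissible in the definition of $Q_n(\tau_n)$.

Let $W_j$ and $\xi_j$ correspond to the subspace $V+\mathbf Ru_j$. The union bound also gives $G_{L_j}\le jG_{d+1}$, whence $p_{L_j}\le jG_{d+1}(bW_j)$. Since $t_M=o(n)$, it follows from (12) that, for large $n$ and all $j\le M$, the model $L_j$ beats $V$ whenever $\xi_j>t_j$.

Now draw the $u_j$ independently and uniformly, and independently of $Y$. Given $Y$, the $\xi_j$ are independent copies of $\xi$. Using (13) and $t_1=o(t_M)$, we get
$$\sum_{j\le M}P(\xi>t_j)\sim\frac1{(1+\eta)\Omega_n\sqrt\pi}\sum_{j\le M}\frac1{j\sqrt{t_j}}\sim\frac{2\sqrt{y_n}}{(1+\eta)\Omega_n\sqrt\pi}\sim\frac{c\sqrt{\tau_n}}{1+\eta}.$$
The sum tends to zero. By independence it is therefore equivalent to the probability that $\xi_j>t_j$ for some $j$. For some deterministic choice of $u_1,\dots,u_M$, the value of $Q$ is at least its average over the random choice. This proves (ii).

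**(iii)** Sufficiency follows from Theorem 1(iii). As $Q_n$ is nondecreasing, necessity will follow if $\liminf_nQ_n(\tau)>0$ for each fixed $\tau$. Suppose that $Q_n(\tau)\to0$ along a subsequence, and put $\tau_n'=\max(Q_n(\tau),n^{-1/2})$. Along this subsequence (ii) gives
$$\tau_n'\ge Q_n(\tau)\ge Q_n(\tau_n')=(c+o(1))\sqrt{\tau_n'} .$$
This is impossible, since $\tau_n'\to0$. ∎

### 4.3 Proofs of Corollary 1 and Theorem 3

For Corollary 1, apply Lemma 5 with $K=K'=V$ and with $K''$ equal to the union of the wrong models. This excludes all the wrong models at once.

In case (a), Lemma 2 gives $R_{VL_*}\le R_{L_*}$. Hence $P_0(R_{VL_*}>\tau)\to0$ for each $\tau>0$. Apply Theorem 1(iii) to each chain, note that $\kappa$ converges in probability to a positive constant, and let $\tau\to0$. Case (b) follows from Theorem 2(i) and the union bound. ∎

For Theorem 3(i), let $S$ consist of the $k$ elements representing $\mu$, and put $V=V_S$. Let $r$ be the dimension of the span of the projection of $\mathcal A$ on $V^\perp$. If $r=0$, all the models $L(S,m)$ equal $V$, and $\hat k\le k$.

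Otherwise let $m\le r$. Any $m$ projected elements lie in the span of $m$ linearly independent projected elements. Hence $L(S,m)$ has rank $m$, unless $m=N$, in which case it equals $\mathbf R^n$ and has $p$-value one. For $m>r$ we have $L(S,m)=L(S,r)$. The models that can beat $V$ thus form a graded list. If none of them does so, then $\hat k\le k$. The assertion follows from Theorem 2(i).

For (ii) we may assume that $k\ge2$. Every $S$ with $1\le|S|<k$ satisfies
$$V_S\subset K_{k-1},\qquad K_k\subset L(S,k)\subset K_{2k-1}.$$
By Lemma 5, with probability tending to one we have $p_{L(S,k)}<p_{V_S}$ for all such $S$. On this event $\hat k\ge k$. ∎

### 4.4 Proof of Theorem 4

**(i)** Let $U$ be uniform on the unit sphere of $\mathbf R^n$ and put $r=\sqrt{1-z}$. Then $G_L(z)$ is the probability that $\langle u,U\rangle\ge r$ for some unit vector $u\in L$. For a single $u$, (3) gives
$$H(r):=P(\langle u,U\rangle\ge r)=G_1(z)/2=z^{n/2}n^{-1/2+o(1)}.$$
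Changing $r$ by $o(n^{-1}\log n)$ multiplies $H(r)$ by $n^{o(1)}$.

Let $u,v$ be unit vectors at distance $e>0$. Given $\langle u,U\rangle=s$, we can write $\langle v,U\rangle=s(1-e^2/2)+\zeta$. The variable $\zeta$ is symmetric, and the standard bound for spherical caps gives
$$P(\zeta\ge t)\le\exp\{-(n-1)t^2/(2e^2)\},\qquad t>0.\tag{14}$$

For the upper bound, take maximal separated sets of unit vectors of $L$ at the scales $1/n$ and $n^{-1/2}$. If $Z_L\le z$, some point $u$ of the fine set has $\langle u,U\rangle\ge r-1/n$. Fix $u$, let $v$ be its nearest point in the coarse set, and put $t=C_1\sqrt{\log n}/n$ with $C_1$ large. Given $\langle u,U\rangle\ge r-1/n$, (14) shows that $\langle v,U\rangle\ge r-2/n-t$ except with probability $n^{-C}$. By (B1),
$$G_L(z)\le\mathcal N(L,n^{-1/2})\,H(r-2/n-t)+H(r-1/n).$$

For the lower bound, take a largest $e_n$-separated set with $e_n=C_2\sqrt{(\log n)/n}$ and $C_2$ large. It has at most $n^C$ points. Let $u\ne v$ belong to it. Given $\langle u,U\rangle=s\ge r$, (14) bounds the probability that $\langle v,U\rangle\ge s$ by $\exp\{-(n-1)r^2e_n^2/8\}\le n^{-C}/2$. Thus $u$ is the unique maximizer over the set with conditional probability at least $1/2$. These events are disjoint for different $u$, so
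$$G_L(z)\ge\tfrac12\,\mathcal N(L,e_n)H(r).$$
By (B2), both bounds equal $z^{n/2}n^{\Delta_L/2-1+o(1)}$.

**(ii)** We may take $\sigma=1$. Condition (B1) and the cap bound imply that all members of $\mathcal M$ are small, so Lemma 5 excludes the wrong ones. Let $L\ne K$ contain $\mu$. By Lemma 5, $Z_K$ and $Z_L$ tend to $1/(1+\lambda)$. Part (i) and $RSS(K)\le\|\varepsilon\|^2$ give
$$2\log\frac{p_L}{p_K}\ge n\log\frac{RSS(L)}{\|\varepsilon\|^2}+(\Delta_L-\Delta_K+o_P(1))\log n .$$
Since $\|\varepsilon\|^2/n\to1$, it suffices to prove that
$$\|\varepsilon\|^2-RSS(L)\le(\ell_L+o_P(1))\log n .\tag{15}$$

Put $D(\nu)=2\langle\varepsilon,\nu-\mu\rangle-\|\nu-\mu\|^2$. The left-hand side of (15) equals $D(\hat\nu)\ge0$, where $\hat\nu$ is a least squares fit in $L$. We work on the event $\|\varepsilon\|\le2\sqrt n$, on which $\|\hat\nu\|\le\|Y\|\le C_3\sqrt n$.

By (B1), the set $\{\nu\in L:\|\nu\|\le C_3\sqrt n\}$ has a deterministic net of mesh $O(n^{-1/2})$ and of polynomial size. We include $\mu$ in it. With probability tending to one,
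$$|\langle\varepsilon,\nu-\nu'\rangle|\le C_4\sqrt{\log n}\,\|\nu-\nu'\|\quad\text{for all net points }\nu,\nu'.\tag{16}$$
The net point $\nu$ nearest to $\hat\nu$ has $D(\nu)=D(\hat\nu)+O(1)$. Together with (16), this forces $\|\nu-\mu\|=O(\sqrt{\log n})$.

By (B3), the net points within distance $\log n$ of $\mu$ can be split, according to direction and length, into at most $n^{\ell_L/2+o(1)}$ groups of bounded diameter. Fix a representative of each group, and let $\nu'$ represent the group of $\nu$. Then (16) gives $D(\nu)\le D(\nu')+O(\sqrt{\log n})$.

For each fixed representative $\nu'\neq\mu$ we have $D(\nu')\le\langle\varepsilon,\nu'-\mu\rangle^2/\|\nu'-\mu\|^2$, which is a $\chi^2_1$ variable. A union bound over the representatives proves (15). ∎

## 5 Examples

### 5.1 Arbitrary competitors and dictionaries

Theorems 1 and 2 apply when a linear model is supplemented by monotone or convex functions of further covariates, by regression trees, or by neural networks with unrestricted weights and a linear output. In each case one takes the closure of the set of fitted vectors. Trees of increasing depth form a chain. The best $m$ terms of any dictionary, $m\ge1$, form a graded list, as shown in Section 4.3.

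Suppose that a dictionary has $M$ elements with $\log M=o(n)$. By (3) and the union bound, $K_{2k-1}$ is small, whatever the correlations between the elements. Theorem 3(ii) then requires only the separation from $K_{k-1}$. This covers threshold units with inputs in $\mathbf R^p$ when $p\log n=o(n)$, since they generate at most $(n+1)^{p+1}$ distinct vectors.

### 5.2 The penalty generated by the $p$-value

In both examples we assume (A0), take $\sigma=1$, and use a list $K_1,\dots,K_{\bar s}$ of fixed length. The true order is $k\le\bar s$.

*Best subsets.* Let the dictionary consist of the $M=n^{\gamma+o(1)}$ columns of a matrix $\mathbf X$, where $\gamma>0$. Assume that the principal submatrices of $\mathbf X'\mathbf X/n$ of order $2\bar s$ have eigenvalues bounded away from zero and infinity. Let the $k$ true coefficients be bounded away from zero.

The model $K_s$ is a union of $n^{\gamma s+o(1)}$ subspaces of dimension $s$. Unit vectors with different supports and with all $s$ coefficients of order $n^{-1/2}$ are at distances bounded away from zero. Hence (B1) and (B2) hold with $\Delta=s(1+2\gamma)$. For $s>k$, only subspaces containing the true columns come close to $\mu/\|\mu\|$, so (B3) holds with $\ell=2\gamma(s-k)$. The models with $s<k$ are wrong.

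By Theorem 4, mPVC is consistent. Its penalty $\Delta\log n\sim s\log n+2s\log M$ is the leading term of the extended BIC of Chen and Chen (2008), with their parameter equal to one.

*Change-points.* Let $K_s$ now consist of the piecewise constant vectors with at most $s$ jumps. Let the $k$ true jumps have sizes of order one, and let the true segments have lengths of order $n$.

The model is a union of at most $n^s$ subspaces of dimension $s+1$, so $\mathcal N(K_s,e)\le n^s(C/e)^s$. For a matching lower bound, confine the jumps to well separated intervals with lengths of order $n$. Place them on a grid of spacing $\lceil Cne_n^2\rceil$, and use unit vectors whose jumps are of order $n^{-1/2}$. Vectors with different jump locations are then $e_n$-separated. Thus $\Delta=3s+1$.

A unit vector within $e_n$ of $\mu/\|\mu\|$ must jump within distance $n^{o(1)}$ of each true jump. For $s>k$ this leaves $n^{s-k+o(1)}$ subspaces, so (B3) holds with $\ell=2(s-k)<3(s-k)$. The models with $s<k$ are wrong. Again mPVC is consistent. It charges $3\log n$ per jump, which is the leading term of the modified BIC of Zhang and Siegmund (2007).

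### 5.3 A nonlinear true model for which mPVC fails

Let $u$ be a unit vector and let $E\perp u$ be a subspace of dimension $q=\lfloor\log^2n\rfloor$. Take $\mathcal A=\{u\}\cup(E\setminus\{0\})$ and $\mu=\sigma\sqrt n\,u$. Then $K_1=\mathbf Ru\cup E$ and $K_2=\mathbf Ru+E$. Both models are small and contain $\mu$.

Put $V=\mathbf Ru$, $Z=Z_V$ and $W=W_{K_2}$. Then $Z\to1/2$ in probability and $1-W=(1+o_P(1))q/n$. With probability tending to one $Z_{K_1}=Z$, and then $p_{K_1}\ge G_q(Z)$. Also $p_{K_2}=G_{q+1}(ZW)$. By (3),
$$\frac{p_{K_2}}{p_{K_1}}\le O_P(\sqrt n)\,W^{(n-q-1)/2}\Big(\frac{1-ZW}{1-Z}\Big)^{q/2}=O_P(\sqrt n)\,e^{-(1/2+o_P(1))q}\to0$$
in probability. So mPVC selects $K_2$, because $K_1$ has already been charged for the subspace $E$ that it does not use at $\mu$. The local criterion is consistent in this example by Theorem 3.

## 6 Appendix

**Proof of Lemma 2.** Let $\Pi$ be the orthogonal projection on $V^\perp$. Since $L+V=L$, we have $L=V+(L\cap V^\perp)$, and hence $RSS(L)=\operatorname{dist}^2(\Pi Y,L\cap V^\perp)$. Divide by $RSS(V)=\|\Pi Y\|^2$ and put $\Theta=\Pi Y/\|\Pi Y\|$. As $\Pi Y=\sigma\Pi\varepsilon$, the direction $\Theta$ is uniform and independent of the pair $(\|\Pi Y\|,Y-\Pi Y)$. This pair determines $Z_V$. ∎

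**Proof of Lemma 3.** Put $L^\circ=L\cap V^\perp$. This cone is the closure of a union of *pieces*, which are half-lines if $m=1$ and $m$-dimensional subspaces if $m\ge2$.

Suppose first that there are finitely many distinct pieces. On the event $\{W_L<1\}$ the piece nearest to $\Theta$ is almost surely unique. Fix a piece $E$ and put $W=\operatorname{dist}^2(\Theta,E)$. Conditionally on $W<1$,
$$\Theta=\sqrt{1-W}\,a+\sqrt W\,a',$$
where $a\in E$ and $a'\perp E$ are unit vectors, the pair $(a,a')$ is independent of $W$, and $W$ has a density proportional to $\varphi_m$.

Put $s=\sqrt{W/(1-W)}$. The piece $E$ is nearest to $\Theta$ if and only if $\operatorname{dist}(a+sa',L^\circ)=s$. If this equality holds for $s$, it holds for each $s'\in(0,s)$, because
$$s'\ge\operatorname{dist}(a+s'a',L^\circ)\ge s-(s-s')=s'.$$
Hence $P(E\text{ is nearest}\mid W=w)$ is nonincreasing in $w$. Summing over the pieces proves the lemma in the finite case.

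In general, choose a sequence of pieces whose union is dense in $L^\circ$. Let $W^{(j)}$ be the squared distance from $\Theta$ to the union of the first $j$ of them. Then $W^{(j)}\downarrow W_L$, so $P(W^{(j)}<w)\to P(W_L<w)$ for every $w$.

Let $F_m$ be the distribution function with density proportional to $\varphi_m$. The assertion of the lemma is equivalent to the concavity of $t\mapsto P(W_L<F_m^{-1}(t))$ on $(0,1)$. Concavity is preserved by pointwise limits. ∎

**Proof of Lemma 4.** For $0\le w<1$, the substitution $u=1/(1+\rho v)$ gives the identity
$$\int_b^1G_d(b/u)\,u^{(N-m)/2-1}\Big(\frac{1-wu}{1-w}\Big)^{m/2-1}du=G_d(b)\,J_m(1-w).\tag{17}$$
Indeed, $G_d(b/u)=u^{-N/2}g(v)G_d(b)$, $|du|=\rho u^2dv$ and $1/u-w=1-w+\rho v$.

Now let $0<w<w_L$. Put $\psi(t)=G_d(bw/t)$, with $G_d=1$ on $[1,\infty]$. This function is nonnegative and nonincreasing. Lemma 2, applied with $\mu=0$, shows that $G_L(bw)=E\psi(W_L)$. Hence, by (4),
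$$G_d(b)>E[\psi(W_L);\,W_L\le w].\tag{18}$$
Substituting $t=wu$ and using (17), we also have
$$\int_0^w\psi\varphi_1\,dt\ge w\varphi_1(w)\,G_d(b)J_1(x).\tag{19}$$

By Lemma 3 with $m=1$, $f(t)\ge\varphi_1(t)f(w)/\varphi_1(w)$ for $0<t\le w$. Together with (18) and (19), this gives $1\ge wf(w)J_1(x)$, which is (5).

Lemma 3 also implies that the law of $W_L$ given $W_L\le w$ is stochastically smaller than the law on $(0,w)$ with density proportional to $\varphi_1$. A possible atom at zero does not affect this ordering. As $\psi$ is nonincreasing, (18) yields
$$G_d(b)\ge P(W_L\le w)\,\frac{\int_0^w\psi\varphi_1\,dt}{\int_0^w\varphi_1\,dt}.\tag{20}$$
Furthermore,
$$\int_0^w\varphi_1\,dt=w\varphi_1(w)\int_0^1u^{(N-3)/2}\Big(\frac{x}{1-wu}\Big)^{1/2}du .$$
Since $1-wu\ge\max(x,1-u)$, the last integral is bounded by the minimum in (6). Now (6) follows from (19) and (20).

Finally let $L$ have rank $m\ge2$, and put $\phi(t)=t^{(N-m)/2-1}$. The ratio $f/\phi=(f/\varphi_m)(1-t)^{m/2-1}$ is nonincreasing, so (20) holds with $\phi$ in place of $\varphi_1$. We have $\int_0^w\phi\,dt=2w\phi(w)/(N-m)$. Identity (17), taken at $w=0$, gives
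$$\int_0^w\psi\phi\,dt=w\phi(w)\int_0^1G_d(b/u)\,u^{(N-m)/2-1}du\ge w\phi(w)\,G_d(b)J_m(1).$$
This proves (7). ∎

**Proof of Lemma 5.** For a model $L$ let $T_L(y)=\max\{\langle u,y\rangle:u\in L,\ \|u\|\le1\}$. This function is sublinear, and $\operatorname{dist}^2(y,L)=\|y\|^2-T_L(y)^2$. If $L$ is small, then $T_L(\pm\varepsilon)=o_P(\sqrt n)$. Hence $T_L(Y)=T_L(\mu)+o_P(\sigma\sqrt n)$, and
$$Z_L=\frac{1+\operatorname{dist}^2(\mu,L)/(n\sigma^2)}{1+\lambda}+o_P(1).$$
This proves the first assertion. It also gives constants $0<z_1<z_2<1$ such that, with probability tending to one, $Z_K\le z_1$ and $Z_{K''}\ge z_2$. Every model contains a half-line. On this event, therefore, all the models in question satisfy
$$p_L\le G_{K'}(z_1),\qquad p_{L''}\ge G_1(z_2)/2=z_2^{n/2}e^{o(n)}.$$

It remains to show that $G_{K'}(z_1)\le z_1^{n/2}e^{o(n)}$. We use Lévy's isoperimetric inequality (Ledoux, 2001, Chapter 2). It implies that if a closed subset $A$ of the sphere has normalized measure at least $1/2$, then the points at angular distance at least $t\in(0,\pi/2)$ from $A$ have measure at most that of a cap of angular radius $\pi/2-t$.

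Since $K'$ is small, there is such a set $A$ at angular distance $\pi/2-o(1)$ or more from the unit vectors of $K'$. Points with $Z_{K'}\le z_1$ are within the angle $\theta=\arcsin\sqrt{z_1}$ of $K'$. They are thus at angular distance at least $\pi/2-\theta-o(1)$ from $A$. Hence $G_{K'}(z_1)\le G_1(z_1+o(1))/2$, and (3) completes the proof. ∎
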